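# The Absolute Loss Can Replace Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz, Shamir and Shammah showed that gradient descent learns a smooth parity of $k$ Gaussian patches of dimension $d$ when the target has a low frequency term and the network shares its weights, and that it needs $d^{\Omega(k)}$ steps without sharing. They train with the squared loss. We ask how much of this conclusion belongs to the loss.

With the absolute loss, one-pass SGD on the same untied network learns the same targets, with constant probability, from $\tilde O(d)\,\mathrm{poly}(k)$ examples. With $|t|^q$ for any $q>2$, it is trapped on the parity for exponentially many steps. More generally, a loss avoids traps on all targets exactly when it is of negative type. This class contains the absolute and log-cosh losses, but not the Huber loss. On every target, the absolute loss gives gradient descent the best dimension exponent of any loss. Finally, we determine what weight sharing still buys for Boolean heads: in the worst case, a factor of $2^k$ up to polynomial terms.

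## 1 Introduction

When training fails, it is tempting to blame the target or the architecture. The loss is a third suspect, and a theory that fixes it in advance cannot tell the three apart. This matters for separation results, which are read as statements about what an architecture makes possible.

We examine this issue in the model of Shalev-Shwartz, Shamir and Shammah [1]. A filter is applied to $k$ independent Gaussian patches of dimension $d$. The responses pass through a smooth sign and then through a known function $g^*$, which we call the head. The learner either shares one filter across the patches (WS) or trains one filter per patch (FC, in the terminology of [1]). For the sum of a degree one parity and a degree $k$ parity, [1] proves that gradient descent (GD) takes polynomial time with WS and $d^{\Omega(k)}$ time with FC. Without the degree one term both fail [1, 2]. The loss is the squared loss throughout. For which losses is weight sharing crucial?

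Our answer has three parts.

- **Arbitrary heads (Section 3).** A loss never traps SGD if and only if it is of negative type. The absolute loss is of this type, and it is optimal in its dependence on $d$ for all heads at once.
- **Sums of parities (Section 4).** With $|t|^q$ for $1\le q<2$, neither weight sharing nor a low frequency term is needed for the parity targets of [1]. For $q>2$, the pure parity becomes much harder than it is for $q=2$.
- **Boolean heads (Section 5).** Weight sharing still has one job, which is to make the signs of the filters agree. This saves a factor of at most about $2^k$, and on some heads no loss recovers that factor.

As in [1], the head and the norm of the target filter are known, and a run succeeds when the initialization has suitable signs. We do not treat learned heads, and we claim no improvement for the cosine target of [1].

### 1.1 Related Work

Under the squared loss, the difficulty of Gaussian index models is described by the information exponent [3] and the leap [4]. See [5] for lower bounds on unmodified SGD. If labels may be transformed, the relevant quantities are the generative exponent [6] and the generative leap [7].

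The closest work is that of Joshi, Misiakiewicz and Srebro [8], to whom we owe the idea that the loss changes the complexity. They show that, for sparse functions, gradient queries of the absolute loss are as strong as general statistical queries, and they analyze SGD in the regime of linearly many samples. A query bound says that gradients contain information. It does not say that following them helps. Indeed, on the parity, the gradients of $|t|$ and of $t^4$ both carry a degree two signal, and we show that the two signals have opposite signs.

Gradient methods that go beyond the information exponent have used repeated batches [9, 10], alternating updates [11], or modified losses with weight perturbation [12]. Their guarantees rest on a condition on the leading coefficient of the drift, which is either assumed or arranged by randomizing the activation (see the discussion in [11]). One can also design a label transformation for each link [6]. We show that one standard loss gives every coefficient the right sign, for every link, and we characterize the losses that do so. The more elaborate algorithms of [6, 12] use fewer samples than plain SGD when the generative exponent exceeds two.

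Polynomial gains from weight sharing are quantified in [13, 14, 15].

As for techniques, negative type is classical [16], and it has been used to identify single-index directions through distance covariance [17]. Theorem 1 is the usual leap argument, and the proof of Theorem 3 follows the drift and martingale method of [3]. Theorem 6 combines an equivariance argument in the spirit of [18] with bent functions, whose hidden shift problem is studied in [19].

## 2 A Demonstration

Let $x_1,\dots,x_k$ be independent standard Gaussians in $\mathbb R^d$, with $d\ge3$. Let $u$ be a unit vector and put $z_j=u^\top x_j$. The label is

$$y=g^*(\sigma(z_1),\dots,\sigma(z_k)),\qquad \sigma(t)=\operatorname{erf}(Rt).$$

Here $R\ge1$ stands for the norm of the filter in [1]. The two targets of interest are

$$g^*_{\rm high}(t)=\prod_{j=1}^k t_j,\qquad g^*_{\rm both}(t)=t_1+\prod_{j=1}^k t_j .$$

For $R\ge 2k$, the product has second moment at least $1/4$ [1, Lemma 2].

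For a prediction $p$, we have

$$|p-y|=\int_{-\infty}^{\infty}\big(\mathbf 1[p>t]-\mathbf 1[y>t]\big)^2\,dt .$$

So the absolute loss is a sum of squared losses, one for each threshold. Take $g^*_{\rm high}$ and $0<t<1$. The event $y>t$ requires every $|z_j|$ to stay away from zero, so its indicator correlates with each $z_j^2$ separately. Every patch thus has a low frequency term of its own, and need not borrow one through a shared filter. Moreover, the same threshold is applied to $p$ and to $y$. Each correlation therefore enters the objective as a square, which fixes its sign.

For $g^*_{\rm high}$ with $R=2k$, our results are the same for both architectures:

| Loss $\lvert t\rvert^q$ | Outcome | Reference |
|---|---|---|
| $1\le q<2$ | SGD learns from $d\log^2 d\cdot\mathrm{poly}(k)$ examples | Theorem 5 |
| $q=2$ | GD needs total step length $\Omega(d^{k/2-1})$ | Theorems 1 and 4 |
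| $q>2$ | GD and SGD with step size at most $1/d$ stall for $e^{\Omega(d)}$ steps | Theorem 4 |

The last two rows are for fixed $k\ge4$.

## 3 Arbitrary Heads

Proofs for this section are in Appendix A.

### 3.1 Definitions, Notation

**Networks.** A *link* is a locally Lipschitz function $f:\mathbb R^k\to\mathbb R$ whose gradient grows at most polynomially. It absorbs the activation and the head. The label is $y=f(z)$. The prediction is $p=f(z')$, where $z'_j=w_j^\top x_j$ and $\|w_j\|=1$. The FC architecture has $m=k$ free filters. The WS architecture has $m=1$ filter, $w_1=\dots=w_k$. The *overlaps* are $\rho_j=u^\top w_j$.

**Losses.** A *loss* is a continuous even function $\ell\ge0$, not identically zero, with $\ell(0)=0$. We assume that it is $C^1$ away from the origin and that $|\ell'|$ is bounded by a polynomial. The objective $F(w)=\mathbb E\,\ell(p-y)$ depends only on the overlaps, and we write it as $L(\rho)$. For a given filter, $\partial L$ denotes the derivative with respect to its overlap. Whatever the training loss, we measure success by the error $\mathcal E=\mathbb E(p-y)^2$.

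**Algorithm.** The filters start independent and uniform on the sphere. Each step draws a fresh batch and updates every filter by

$$w\leftarrow\frac{w-\eta\mathbf g}{\|w-\eta\mathbf g\|}.$$

Here $\mathbf g$ is the average gradient of $\ell(p-y)$ with respect to $w$, projected orthogonally to $w$. Undefined derivatives are set to zero. "SGD" allows any batch size, including one, and includes the exact gradient case, which we call GD.

**Frequencies.** Let $h_\alpha$, for $\alpha\in\mathbb N^k$, be the orthonormal Hermite polynomials. In one variable, $h_2(t)=(t^2-1)/\sqrt2$. Put $\hat f_\alpha=\mathbb E[fh_\alpha]$, and let $I_j=\sum_{\alpha_j>0}\hat f_\alpha^2$ be the influence of patch $j$. For $\alpha\ne0$ and an independent copy $\tilde z$ of $z$, define

$$a_\alpha=-\mathbb E\big[\ell(f(\tilde z)-f(z))\,h_\alpha(z)h_\alpha(\tilde z)\big],$$

$$\mathcal S_\ell=\{\alpha\neq0:a_\alpha\ne0\},\qquad \mathcal S_*=\{\alpha\ne0:\mathbb E[h_\alpha(z)\mid y]\not\equiv0\}.$$

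The degree of $\alpha$ in a filter is the sum of $\alpha_j$ over the patches that the filter reads. We say that $\alpha$ *covers* the filter if this degree is positive. A *$J$-chain* is a sequence of multi-indices, each of total degree between $1$ and $J$ in the filters not covered by its predecessors. The *leap* of a set is the least $J$ for which it contains a $J$-chain covering all filters.

Write $J_\ell$ and $J_*$ for the leaps of $\mathcal S_\ell$ and $\mathcal S_*$. For $k=1$, $J_*$ is the generative exponent. When we call a link *fixed*, we mean that it depends on all its arguments and does not vary with $d$.

### 3.2 Exact Loss Expressions

Let $G=1+2k\sup_{w,j}\|\ell'(p-y)\,\partial_jf(z')\|_{L^8}$. This is finite and does not depend on $d$.

**Lemma 1.** *The following hold for every loss and link.*

*(a) On $(-1,1)^k$ we have $L(\rho)=L(0)-\sum_{\alpha\ne0}a_\alpha\rho^\alpha$. Moreover $\mathcal S_\ell\subseteq\mathcal S_*$, so $J_\ell\ge J_*$.*

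*(b) For a filter with overlap $\rho$,*
$$\mathbb E[u^\top\mathbf g]=(1-\rho^2)\,\partial L,\qquad \mathbb E(u^\top\mathbf g)^2\le G^2,\qquad \mathbb E\|\mathbf g\|^4\le G^4d^2,$$
*where the first expression is read as zero at $\rho=\pm1$.*

*(c) If $|\rho_j|\le1/2$, then $\mathcal E\ge I_j$. If all overlaps are nonnegative, then*
$$\mathcal E\le2\sum_j\min\{I_j,\ (1-\rho_j)\,\mathbb E(\partial_jf)^2\}.$$

A loss is of *negative type* if $\sum_{i,j}c_ic_j\,\ell(t_i-t_j)\le0$ for all finite families of reals $t_i,c_i$ with $\sum_i c_i=0$. By a theorem of von Neumann and Schoenberg [16], this holds exactly when

$$\ell(t)=\kappa t^2+\int_0^\infty(1-\cos\omega t)\,\nu(d\omega)\tag{1}$$

for some $\kappa\ge0$ and some positive measure $\nu$ on $(0,\infty)$ with $\int\min(1,\omega^2)\,d\nu<\infty$.

We call the loss *full* if $\nu$ has a density that is positive everywhere and bounded below on $(0,1]$. Examples are:

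- $|t|^q$ for $1\le q<2$, with density proportional to $\omega^{-1-q}$;
- $\log\cosh t$, with density $1/(\omega\sinh(\pi\omega/2))$;
- $\log(1+t^2)$, with density $2e^{-\omega}/\omega$.

The squared loss is the degenerate case $\nu=0$.

**Lemma 2.** *If $\ell$ is of negative type, then on $[-1,1]^k$,*

$$L(\rho)=\sum_{\alpha\neq0}a_\alpha(1-\rho^\alpha),\qquad a_\alpha=2\kappa\hat f_\alpha^2+\int\big|\mathbb E[e^{\mathrm i\omega y}h_\alpha(z)]\big|^2\,\nu(d\omega)\ \ge0 .$$

*For a fixed link, $J_\ell$ is finite. If $\ell$ is full, then $\mathcal S_\ell=\mathcal S_*$.*

### 3.3 Hardness Results for Optimizing $F$ - Arbitrary Losses

The first result limits what any loss can achieve.

**Theorem 1.** *Fix a link, a loss, an architecture, an integer $3\le J\le J_\ell$, and $\delta>0$. There is $c>0$ such that, for all large $d$, with probability at least $1-\delta$, GD has $\mathcal E\ge c$ at all steps $t$ with $\eta t\le c\,d^{J/2-1}$.*

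A loss can do much worse than this. We say that it *traps* a fixed link if there is $c>0$ with the following property. For all large $d$, all $\eta\le1/d$ and all batch sizes, with probability $1-O(1/d)$, SGD has $\mathcal E\ge c$ throughout its first $e^{c/\eta}$ steps. Note that $e^{c/\eta}\ge e^{cd}$.

**Theorem 2.** *A loss traps some link if and only if it is not of negative type. In that case one can take $k=1$ and $f=g^*\circ\sigma$, where $g^*$ is a ReLU network with one hidden layer.*

The Huber loss is not of negative type. Indeed, if a function of the form (1) is $O(t^2)$ near zero, then $\int\omega^2d\nu<\infty$ by Fatou's lemma, and so the function is $C^2$. The Huber loss is not $C^2$. Hence clipping the residual can trap SGD on a realizable problem. Passing the residual through $\tanh$, which corresponds to the log-cosh loss, never does.

### 3.4 Positive Result for Optimizing $F$ - Losses of Negative Type

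**Theorem 3.** *Let $\ell$ be of negative type. Take a $J$-chain, with $J\ge2$, whose members satisfy $a_\alpha\ge a$ and $|\alpha|\le D$, where $0<a\le1\le D$. For $0<\delta<1/2$ and $0<\theta\le1/(10D)$, set*

$$\rho_0=\frac{\delta}{k\sqrt d},\qquad \tau=\frac{9k\log_2(2/\rho_0)}{\theta a\rho_0^{J-2}},\qquad \eta=\frac{\delta\theta^2\rho_0^2}{6k\tau G^2},\qquad T=\lceil\tau/\eta\rceil .$$

*Condition on all initial overlaps being positive. With probability at least $1-2\delta$, after $T$ steps of SGD all overlaps are positive, and those of the covered filters are at least $1-5\theta$.*

Combining this with Lemmas 1(c) and 2 gives the following.

**Corollary 1.** *Fix a link, a loss of negative type, and $\epsilon,\delta>0$. Let $J=\max(J_\ell,2)$. With probability at least $(1-\delta)2^{-m}$, SGD with a suitable $\eta\le1/d$ reaches $\mathcal E\le\epsilon$ after $T$ steps, where*

$$T=O(d^{J-1}\log^2d),\qquad \eta T=O(d^{J/2-1}\log d).$$

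*For the absolute loss, and for every full loss, $J=\max(J_*,2)$.*

By Theorem 1 and Lemma 1(a), no loss improves this value of $\eta T$ for GD by more than a logarithmic factor when $J_*\ge3$. When $J_*\le2$, the value is itself logarithmic.

For $k=1$, the corollary says that one neuron, trained by one-pass SGD on the absolute loss, learns any known link of generative exponent $J_*$ from $\tilde O(d^{\max(J_*-1,1)})$ examples. Nonconstant polynomials have $J_*\le2$ [6, 9], so they are all learned from $\tilde O(d)$ examples.

The next consequence allows $k$ to grow with $d$.

**Corollary 2.** *Fix a full loss, and let $\epsilon,\delta,\gamma\in(0,1)$ and $K\ge1$. Suppose that $|f|\le2$, that $|\partial_jf|\le K$ for all $j$, and that*
$$\mathbb E[y^2h_2(z_j)]\ge\gamma\quad\text{whenever }I_j\ge\epsilon/(2k).$$
*Conditioned on positive initial overlaps, SGD reaches $\mathcal E\le\epsilon$ with probability at least $1-\delta$, in either architecture, after $d\log^2d\cdot\mathrm{poly}(k,K,1/\gamma,1/\epsilon,1/\delta)$ steps.*

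These results do not rely on exact labels. Independent Gaussian label noise of constant variance $s^2$ adds a constant to $F$ and multiplies $\nu$ by $e^{-s^2\omega^2/2}$. This preserves fullness, and the proofs go through with the noise included in the definition of $G$.

## 4 Sums of Parities

We return to links of the form $f(z)=g^*(\sigma(z_1),\dots,\sigma(z_k))$. Proofs are in Appendix B.

### 4.1 Hardness Result for Optimizing $F$ - Exponents $q\ge2$

**Theorem 4.** *Fix $k\ge4$ and $R$, and let $\ell(t)=|t|^q$.*

*(a) Let $q=2$. For $g^*_{\rm high}$, $J_\ell=k$ in both architectures. For $g^*_{\rm both}$, $J_\ell=k-1$ in FC and $J_\ell=1$ in WS.*

*(b) If $q>2$, the loss traps $g^*_{\rm high}$ in both architectures.*

*(c) If $q>3$, the loss traps $g^*_{\rm both}$ in the FC architecture.*

Part (a), together with Theorem 1 and Corollary 1, recovers the separation of [1] for our algorithm. So the next theorem is due to the change of loss, and not to the normalization of the filters.

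### 4.2 Positive Result for Optimizing $F$ - Exponents $q<2$

The *rank* of a multilinear polynomial is the dimension, over $\mathbb F_2$, of the span of the indicator vectors of its monomials. It equals $1$ for $g^*_{\rm high}$ and $2$ for $g^*_{\rm both}$.

**Theorem 5.** *Fix a full loss, such as $|t|^q$ with $1\le q<2$. Let $g^*$ be multilinear of rank $r$, with $|g^*|\le2$ on $[-1,1]^k$. After*

$$d\log^2d\cdot\mathrm{poly}(k,R,1/\epsilon,1/\delta)$$

*steps, SGD has $\mathcal E\le\epsilon$ with probability at least $(1-\delta)2^{-r}$ in the FC architecture, and at least $(1-\delta)/2$ in the WS architecture.*

The degrees of the monomials play no role. In particular, the FC network learns $g^*_{\rm both}$ with probability nearly $1/4$, and the pure parity with probability nearly $1/2$, from a number of examples almost linear in $d$.

## 5 Boolean Heads

The factor $2^{-r}$ arises because the degree two signal cannot distinguish $u$ from $-u$. Untied filters choose their signs independently, whereas a shared filter chooses once. We now show that this effect is real, and that for Boolean heads it is the only obstacle.

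A *Boolean head* is a function $g^*:[-1,1]^k\to[-1,1]$ that takes the values $\pm1$ on $\{\pm1\}^k$ and is $\Lambda$-Lipschitz in each coordinate, where $\Lambda\ge1$. Any ReLU network that computes a Boolean function, with its output clipped to $[-1,1]$, is an example. Proofs are in Appendix C.

### 5.1 Hardness Result for Optimizing $F$ - FC Architecture

Let $k$ be even. For $b_j=(-1)^{\beta_j}$, define

$$\chi(b)=(-1)^{\sum_{j\le k/2}\beta_j\beta_{j+k/2}},\qquad g^*_{\rm bent}(t)=\chi(\operatorname{sign}t)\prod_j|t_j| .$$

This is a Boolean head with $\Lambda=1$. It is invariant under cyclic shifts of the patches.

**Theorem 6.** *Let $R\ge2k$. Train the FC network on $g^*_{\rm bent}$ by SGD, with any loss and any step size, using $N$ examples in total. With probability at least $1-8(N+1)2^{-k}$, the final error is at least $1/4$.*

### 5.2 Positive Result for Optimizing $F$ - Both Architectures

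**Theorem 7.** *There is an absolute constant $C$ for which the following holds. Fix a full loss. Let $g^*$ be a Boolean head, let $\epsilon,\delta\in(0,1)$, and let $R\ge C\Lambda^4k^3/\epsilon^2$. After $d\log^2d\cdot\mathrm{poly}(k,R,1/\epsilon,1/\delta)$ steps, SGD has $\mathcal E\le\epsilon$ with probability at least $(1-\delta)/2$ in the WS architecture, and at least $(1-\delta)2^{-k}$ in the FC architecture.*

So, for a sufficiently sharp activation, WS learns every Boolean head in polynomial time, and FC does so with $O(2^k)$ restarts. By Theorem 6, the base $2$ cannot be lowered by any choice of loss.

---

# Supplementary Material

## A Proofs of Section 3

### A.1 Proofs of Section 3.2

**Proof of Lemma 1.** (a) The pairs $(z_j,z'_j)$ are independent, and each is a pair of standard Gaussians with correlation $\rho_j$. Let $B$ be a set of patches on which $|\rho_j|<1$. By Mehler's formula, the law of $(z_B,z'_B)$ has density $\sum_\beta\rho_B^\beta h_\beta(z_B)h_\beta(z'_B)$ with respect to the independent law, and the series converges in $L^2$. Hence

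$$L(\rho)=\sum_{\beta\in\mathbb N^B}c_\beta(\rho_{B^c})\,\rho_B^\beta,\qquad c_\beta=\mathbb E_B\big[\ell(f(z')-f(z))\,h_\beta(z_B)h_\beta(z'_B)\big],\tag{2}$$

where $\mathbb E_B$ sets the correlations in $B$ to zero. By Cauchy-Schwarz and polynomial growth, the $c_\beta$ are bounded uniformly in $\beta$ and $\rho_{B^c}$. By dominated convergence, they are continuous on $[-1,1]^{B^c}$.

Taking $B=[k]$ gives the stated expansion. Conditioning on $f(z)$ and $\tilde z$ in the definition of $a_\alpha$ shows that $a_\alpha=0$ outside $\mathcal S_*$.

(b) If $\rho=\pm1$, then $\mathbf g\perp u$. Otherwise, condition on $z$ and on the coordinates of $z'$ produced by the other filters. The remaining coordinates of $z'$ have a density, and $\ell(f(z')-y)$ is locally Lipschitz in them. The chain rule holds almost everywhere. Off the level set $\{f=y\}$ this is because $\ell$ is $C^1$ away from zero, and on that set both sides vanish almost everywhere. Dominated convergence now shows that $\mathbb E\mathbf g$ is the spherical gradient of $F$, which is $(u-\rho w)\,\partial L$.

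For one example,
$$\mathbf g=\ell'(p-y)\sum_j\partial_jf(z')\,(I-ww^\top)x_j,$$
where the sum is over the patches that the filter reads. The $L^8$ norms of a standard Gaussian and of $\|x_j\|$ are at most $2$ and $2\sqrt d$. Hölder's inequality gives the moment bounds, and averaging over a batch preserves them.

(c) We have $\mathcal E=2\sum_\alpha\hat f_\alpha^2(1-\rho^\alpha)$, which gives the lower bound. For the upper bound, use $1-\rho^\alpha\le\sum_j\min\{\mathbf 1[\alpha_j>0],\ \alpha_j(1-\rho_j)\}$ on $[0,1]^k$, together with $\sum_\alpha\alpha_j\hat f_\alpha^2=\mathbb E(\partial_jf)^2$. ∎

**Proof of Lemma 2.** Put $\varphi_\alpha(\omega)=\mathbb E[e^{\mathrm i\omega y}h_\alpha(z)]$. Expanding $e^{\mathrm i\omega f}$ in Hermite polynomials gives

$$\mathbb E[1-\cos\omega(p-y)]=\tfrac12\,\mathbb E\big|e^{\mathrm i\omega f(z')}-e^{\mathrm i\omega f(z)}\big|^2=\sum_\alpha|\varphi_\alpha(\omega)|^2(1-\rho^\alpha).$$

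Insert this in (1) and apply Tonelli's theorem. The resulting coefficients, for $\alpha\neq0$, sum to $L(0)<\infty$. They equal the $a_\alpha$ by uniqueness of power series.

Suppose that $f$ depends on $z_j$. By continuity, so does $e^{\mathrm i\omega f}$, for every $\omega>0$. Since $\kappa>0$ or $\nu\ne0$, some $\alpha$ with $\alpha_j>0$ has $a_\alpha>0$. Thus $J_\ell<\infty$ for a fixed link.

Finally, let $\ell$ be full and $a_\alpha=0$. The continuous function $\varphi_\alpha$ then vanishes on $(0,\infty)$, and hence on $\mathbb R$. It is the Fourier transform of the signed measure $A\mapsto\mathbb E[h_\alpha(z)\mathbf 1[y\in A]]$. This measure is therefore zero, so $\alpha\notin\mathcal S_*$. ∎

### A.2 Proofs of Section 3.3

Write $\xi=u^\top\mathbf g$. Since $\mathbf g\perp w$, one step changes the overlap of a filter to

$$\rho^+=\frac{\rho-\eta\xi}{\sqrt{1+\eta^2\|\mathbf g\|^2}},\qquad\text{so that}\qquad|\rho^+|\le|\rho-\eta\xi| .\tag{3}$$

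**Proof of Theorem 1.** Take a $(J-1)$-chain in $\mathcal S_\ell$ that cannot be extended. It leaves some filters uncovered. Let $B$ be the set of their patches. Every $\alpha\in\mathcal S_\ell$ has $|\alpha_B|=0$ or $|\alpha_B|\ge J$.

By Lemma 1(a) and continuity, the coefficients $c_\beta$ in (2) vanish for $0<|\beta|<J$. Put $M=\max_{j\in B}|\rho_j|$. As long as $M\le1/2$, each uncovered filter has $|\partial L|\le CM^{J-1}$. By (3), a GD step increases $M$ by at most $\eta CM^{J-1}$.

By Markov's inequality, initially $M\le M_0:=\sqrt{k/(\delta d)}$ with probability at least $1-\delta$. Then $M\le2M_0$ as long as $\eta t\,C(2M_0)^{J-1}\le M_0$. Lemma 1(c) completes the proof. ∎

**Lemma 3.** *Let $f$ be a fixed link that is bounded and Lipschitz. Let $\mathcal B$ be a nonempty set of filters, and let $X$ be the sum of their squared overlaps. Suppose that for some $c_0>0$ and $0<X_0\le1/4$,*

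$$\sum_{\mathcal B}\rho\,(1-\rho^2)\,\partial L\ \ge\ c_0X\qquad\text{whenever }X\le X_0 .$$

*Then the loss traps $f$.*

**Proof.** Let $\boldsymbol\rho$ and $\boldsymbol\xi$ collect the values of $\rho$ and $\xi$ over $\mathcal B$. By (3),
$$X^+\le X-2\eta\langle\boldsymbol\rho,\boldsymbol\xi\rangle+\eta^2\|\boldsymbol\xi\|^2 .$$
For one example, $\|\boldsymbol\xi\|$ is at most a constant times a sum of $k$ absolute values of Gaussians of variance at most one. So $\|\boldsymbol\xi\|$ is sub-Gaussian with a constant parameter, and by convexity the same holds for a batch. When $X\le X_0$, Lemma 1(b) gives $\mathbb E\langle\boldsymbol\rho,\boldsymbol\xi\rangle\ge c_0X$.

For $0<b\le1$ and small $\eta$, Cauchy-Schwarz yields

$$\mathbb E\,e^{b(X^+-X)/\eta}\le\big(\mathbb E e^{-4b\langle\boldsymbol\rho,\boldsymbol\xi\rangle}\big)^{1/2}\big(\mathbb E e^{2b\eta\|\boldsymbol\xi\|^2}\big)^{1/2}\le e^{-2bc_0X+Cb^2X+C\eta}.$$

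Take $b=\min(1,c_0/C)$ and $Z=e^{bX/\eta}$. If $bc_0X\ge C\eta$, then $\mathbb EZ^+\le Z$. Otherwise $Z\le e^{C/c_0}$, and $\mathbb EZ^+$ is bounded by a constant. In both cases $\mathbb EZ^+\le Z+C'$.

With probability $1-O(1/d)$, initially $X\le X_0/2$. By optional stopping, the probability that $X$ then exceeds $X_0$ within $T$ steps is at most
$$\big(e^{bX_0/(2\eta)}+C'T\big)\,e^{-bX_0/\eta}.$$
For $T\le e^{bX_0/(2\eta)}$ and $\eta\le1/d$, this is $e^{-\Omega(d)}$. While $X\le1/4$, Lemma 1(c) bounds the error from below. ∎

**Proof of Theorem 2.** A loss of negative type traps no link, by Corollary 1.

Conversely, suppose that $\sum c_ic_j\,\ell(t_i-t_j)>0$, where the $c_i$ are nonzero and sum to zero. The signed measure $A\mapsto\mathbb E[h_2(z)\mathbf 1[z\in A]]$ has no atoms and has total mass zero. It is positive on $\{|z|>1\}$ and negative on $\{|z|<1\}$. After rescaling $c$, we can therefore partition $\mathbb R$ into symmetric sets $A_i$ of mass $c_i$, each a union of at most two intervals.

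For the step function equal to $t_i$ on $A_i$, we get
$$a_2=-\sum c_ic_j\,\ell(t_i-t_j)<0 .$$
Approximate this step function boundedly, almost everywhere, by functions $g^*\circ\sigma$ with $g^*$ even, continuous and piecewise linear. Each such $g^*$ is a ReLU network with one hidden layer. By dominated convergence, one of the approximants has $a_2<0$. It has $a_1=0$ because it is even.

Thus $\rho L'(\rho)=2|a_2|\rho^2+O(|\rho|^3)$, and Lemma 3 applies. ∎

### A.3 Proofs of Section 3.4

**Proof of Theorem 3.** A coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. Given that the initial overlaps are positive, they are therefore all at least $\rho_0$ with probability at least $1-\delta$.

*Step 1: the noise.* Fix a filter. At step $t$, put

$$A_t=-(1-\rho_t^2)\,\partial L,\qquad N_t=-\xi_t-A_t,\qquad \mu_t=\eta^2\|\mathbf g_t\|^2/2 .$$

Here and below, $\rho_t$ with a time index is the overlap at step $t$, while $\rho_0$ always denotes the threshold in the theorem. By Lemma 1(b), the $N_t$ are martingale differences with variance at most $G^2$. From (3) and $1-s/2\le(1+s)^{-1/2}\le1$,

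$$\rho_{t+1}\ge\rho_t-\mu_t|\rho_t|+\eta A_t+\eta N_t-\eta|\xi_t|\mu_t .\tag{4}$$

Consider the events

$$\sum_{t<T}\mu_t\le\theta,\qquad \max_{t\le T}\Big|\sum_{i<t}\eta N_i\Big|\le\theta\rho_0,\qquad \sum_{t<T}\eta|\xi_t|\mu_t\le\theta\rho_0 .$$

We have $\mathbb E\mu_t\le\eta^2G^2d/2$ and $\mathbb E|\xi_t|\mu_t\le\eta^2G^3d/2$. Also $d\le\rho_0^{-2}$ and $\eta G\le\rho_0$. By the inequalities of Markov and Kolmogorov, each event fails with probability at most $T\eta^2G^2/(\theta\rho_0)^2$. Since $T\le2\tau/\eta$, all three hold for all filters with probability at least $1-\delta$. We assume this from now on. Over any interval of steps, the last two terms of (4) then sum to at least $-3\theta\rho_0$.

*Step 2: progress is kept.* By Lemma 2, $A_t\ge0$ whenever all overlaps are nonnegative. Suppose that they are nonnegative before step $t$, and that a filter has reached a level $\lambda\ge\rho_0$ by that step. We claim that

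$$\rho_t\ge(1-4\theta)\lambda .\tag{5}$$

Let $s\le t$ be the last step with $\rho_s\ge\lambda$, and assume $s<t$. We have $\rho_s(1-\mu_s)\ge\lambda(1-\mu_s)$, and $\mu_i|\rho_i|\le\mu_i\lambda$ for $s<i<t$. Summing (4) gives $\rho_t\ge\lambda-\theta\lambda-3\theta\rho_0$, which proves (5). Taking $\lambda=\rho_0$, induction on $t$ shows that all overlaps stay positive.

Similarly, if an overlap stays below $\lambda\geq\rho_0$ from step $s$ to step $t$, then summing (4) gives

$$\eta\sum_{s\le i<t}A_i\le\lambda+4\theta\lambda\le2\lambda .\tag{6}$$

*Step 3: progress is made.* Let $\alpha$ be a member of the chain. Call a filter *old* if a predecessor of $\alpha$ covers it, and *new* if $\alpha$ is the first to cover it. Suppose that all old filters have reached $1-\theta$, and that all new filters have reached $\lambda$, where $\rho_0\le\lambda<1-\theta$.

All terms of $-\partial L$ are nonnegative, so we may keep only the one from $\alpha$. By (5), each new filter satisfies from then on

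$$-\partial L\ \ge\ a(1-5\theta)^D\lambda^{J-1}\ \ge\ a\lambda^{J-1}/2 .$$

Let $\lambda'=\min(2\lambda,1-\theta)$. Below this level, $1-\rho^2\ge\theta$, so $A_t\ge\theta a\lambda^{J-1}/2$. By (6), all new filters reach $\lambda'$ within

$$\frac{8}{\eta\theta a\lambda^{J-2}}+1\ \le\ \frac{9}{\eta\theta a\rho_0^{J-2}}$$

further steps. Each member of the chain needs at most $\log_2(2/\rho_0)$ such rounds, and the chain has at most $k$ members. So every covered filter reaches $1-\theta$ within $\tau/\eta$ steps. By (5), its overlap at step $T$ is at least $1-5\theta$. ∎

**Proof of Corollary 2.** Let $I_j\ge\epsilon/(2k)$, and let $e_j$ be the $j$th unit multi-index. We use $|\cos s-1+s^2/2|\le s^4/24$, $|y|\le2$ and $\mathbb E|h_2|\le1$. For $0<\omega\le\sqrt\gamma/2$, these give

$$\mathbb E[\cos(\omega y)\,h_2(z_j)]\le-\tfrac12\gamma\omega^2+\tfrac23\omega^4\le-\tfrac13\gamma\omega^2 .$$

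The density of $\nu$ is bounded below on $(0,1]$. Lemma 2 therefore gives $a_{2e_j}\ge c\,\gamma^{9/2}$, where $c>0$ depends only on the loss.

For FC, these multi-indices $2e_j$ form a $2$-chain. For WS, take any one of them, or the empty chain if there are none. Apply Theorem 3 with $J=D=2$ and $\theta=\epsilon/(20kK^2)$, and with $\delta/2$ in place of $\delta$. Here $G=O(kK)$. By Lemma 1(c), each patch contributes at most $\epsilon/k$ to the error. ∎

## B Proofs of Section 4

Both proofs use the Gaussian identity

$$\mathbb E[\phi(z)(z^2-1)]=\mathbb E[z\phi'(z)].\tag{7}$$

**Proof of Theorem 4.** (a) Here $a_\alpha=2\hat f_\alpha^2$. The function $\sigma$ is odd and has a nonzero first Hermite coefficient. So the product is supported on multi-indices whose entries are all odd, and $(1,\dots,1)$ is among them. The term $\sigma(z_1)$ adds only odd multiples of $e_1$, including $e_1$ itself. The stated leaps follow.

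(b), (c) Apply (2) with $B=\{2,\dots,k\}$. Flipping the signs of two coordinates of $z$ in $B$ preserves $f$. So $c_\beta=0$ unless all entries of $\beta$ have the same parity. Since $|B|\ge3$, the only terms of degree one or two have $\beta=2e_j$. We show that $c_{2e_j}(\rho_1)>0$ for every $\rho_1\in[-1,1]$.

Condition on all variables except $z_j$ and $z'_j$. Then

$$p-y=C+A'\sigma(z'_j)-A\sigma(z_j),$$

where $A,A'\ne0$ almost surely, and $C=0$ for $g^*_{\rm high}$. Since $h_2$ is even, we may replace $\ell(p-y)$ by

$$\Psi(z_j,z'_j)=\tfrac14\sum_{\pm,\pm}\ell(C\pm s\pm s'),\qquad s=|A|\sigma(z_j),\quad s'=|A'|\sigma(z'_j).$$

This function is $C^2$ and even in each variable. By (7), applied twice,

$$\mathbb E[\Psi\,h_2(z_j)h_2(z'_j)]=\tfrac12\,\mathbb E\big[z_jz'_j\,\partial_{z_j}\partial_{z'_j}\Psi\big].$$

For $z_j,z'_j>0$, the mixed derivative equals

$$\tfrac14|AA'|\,\sigma'(z_j)\sigma'(z'_j)\,\big[H(s+s')-H(|s-s'|)\big],\qquad H(t)=\ell''(C+t)+\ell''(C-t).$$

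The function $H$ is strictly increasing on $[0,\infty)$ if $C=0$ and $q>2$. The same holds for every $C$ if $q>3$, because $H$ is then even and strictly convex. In both cases the expectation is positive.

By continuity and compactness, $c_{2e_j}(\rho_1)\ge c_0>0$ for all $\rho_1$ and all $j\in B$. With $X=\sum_{j\in B}\rho_j^2$, we obtain

$$\sum_{j\in B}\rho_j(1-\rho_j^2)\,\partial_jL\ \ge\ 2c_0X-O(X^{3/2}),$$

uniformly in $\rho_1$. Lemma 3 proves the claims for FC.

For WS and $g^*_{\rm high}$, the same flipping argument with $B=[k]$, and the symmetry among patches, give
$$L(\rho,\dots,\rho)=L(0)+k\,c_{2e_2}(0)\,\rho^2+\cdots,$$
where the omitted terms of the power series have degree at least three. Lemma 3 applies again. ∎

**Proof of Theorem 5.** By [20],
$$V(R):=\mathbb E\,\sigma(z_j)^2=\frac2\pi\arcsin\frac{2R^2}{1+2R^2}.$$
By (7), for $R\ge1$,

$$\mathbb E[\sigma(z_j)^2h_2(z_j)]=\frac{RV'(R)}{\sqrt2}=\frac{8R^2}{\sqrt2\,\pi(1+2R^2)\sqrt{1+4R^2}}\ \ge\ \frac1{4R}.$$

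By multilinearity, $y=P+Q\,\sigma(z_j)$, where $(P,Q)$ is independent of $z_j$. In $y^2$, the term $P^2$ and the odd cross term are both orthogonal to $h_2(z_j)$. Also $I_j=V(R)\,\mathbb EQ^2\le\mathbb EQ^2$. Hence

$$\mathbb E[y^2h_2(z_j)]\ \ge\ I_j/(4R).$$

Corollary 2 applies with $\gamma=\epsilon/(8kR)$ and $K=3R$. For WS, the initial overlap is positive with probability $1/2$.

For FC, let $\Gamma$ be the set of $s\in\{\pm1\}^k$ such that $\prod_{j\in S}s_j=1$ for every monomial $S$ of $g^*$. It has $2^{k-r}$ elements. For $s\in\Gamma$, the map $w_j\mapsto s_jw_j$ preserves the prediction, because $\sigma$ is odd. It therefore commutes with SGD. So the conclusion of Corollary 2 holds conditioned on any initial sign pattern in $\Gamma$, and these patterns have total probability $2^{-r}$. ∎

## C Proofs of Section 5

**Proof of Theorem 6.** Draw $\zeta\in\{\pm1\}^k$ uniformly, and let the target use the filter $\zeta_ju$ on patch $j$. The substitution $(x_j,w_j)\mapsto(\zeta_jx_j,\zeta_jw_j)$ preserves the laws of the data and of the initialization. So this change does not affect the law of the final error.

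Fix the current weights and draw an example. Put

$$b_j=\operatorname{sign}(w_j^\top x_j),\qquad \bar x_j=b_jx_j,\qquad s_j=\zeta_j\operatorname{sign}(u^\top\bar x_j).$$

The vector $b$ is uniform and independent of $(\bar x,s)$. Let $P=\prod_j\sigma(w_j^\top\bar x_j)$ and $Y=\prod_j|\sigma(u^\top\bar x_j)|$. Writing $bs$ for the coordinatewise product, we have

$$p=\chi(b)P,\qquad \nabla_wp=\chi(b)\nabla_wP,\qquad y=\chi(bs)\,Y .$$

For any loss, the gradient is thus a function of $w$, $\bar x$ and the pair $(\chi(b),\chi(bs))$, and this function does not involve $\zeta$.

If $s\ne\mathbf 1$, then $b\mapsto\chi(b)\chi(bs)$ is a nonconstant parity up to sign, so it has mean zero. Each of the two factors has mean $2^{-k/2}$. These three means determine the law of the pair, which is therefore the same for all $s\ne\mathbf 1$.

Define a reference process that always draws the pair from this law. It is independent of $\zeta$. It can be coupled to SGD so that the two agree until the first example with $s=\mathbf 1$. In the reference process, each example has $s=\mathbf 1$ with probability $2^{-k}$. So the coupling fails with probability at most $N2^{-k}$.

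For any weights, $\mathbb E_x[py]=\mathbb E_x\big[PY\,\mathbf 1[s=\mathbf 1]\big]$ lies in $[0,1]$, and its average over $\zeta$ is at most $2^{-k}$. The final value of $\mathbb E_x[py]$ under SGD therefore has expectation at most $(N+1)2^{-k}$. By Markov's inequality, it exceeds $1/8$ with probability at most $8(N+1)2^{-k}$.

Finally, $\mathbb Ep^2=\mathbb Ey^2=V(R)^k\ge1/4$. Outside the exceptional event, $\mathcal E\ge1/2-1/4$. ∎

**Proof of Theorem 7.** From $1-|\sigma(t)|\le e^{-R^2t^2}$, a standard Gaussian $Z$ satisfies

$$\mathbb E[1-|\sigma(Z)|]\le\frac1R,\qquad \mathbb E\big[Z^2(1-|\sigma(Z)|)\big]\le\frac1{R^3},\qquad \mathbb E\Big[|1-Z^2|\sqrt{1-|\sigma(Z)|}\Big]\le\frac2R .\tag{8}$$

Fix $j$ with $I_j\ge\epsilon/(2k)$. Let $\iota$ be the probability that flipping coordinate $j$ of a uniform point of $\{\pm1\}^k$ changes $g^*$. The function $g^*(\operatorname{sign}z)$ has influence $\iota$ on patch $j$. By (8), its squared $L^2$ distance from $f$ is at most $2\Lambda k/R$. Hence $I_j\le2\iota+4\Lambda k/R$. For $C$ large enough, this gives $\iota\ge\epsilon/(8k)$.

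Let $\phi(t)$ be the mean of $1-(g^*)^2$ when input $j$ is $\pm t$ with a random sign, and every other input $i$ is $\sigma(z_i)$. Define $\phi_0(t)$ in the same way, with $\operatorname{sign}z_i$ in place of $\sigma(z_i)$. Both functions are even and $2\Lambda$-Lipschitz, and

$$\phi_0\ge0,\qquad\phi_0(1)=0,\qquad|\phi-\phi_0|\le2\Lambda k/R .$$

Along an edge of the cube whose endpoints have different values, $g^*$ passes between $-1$ and $1$ at speed at most $\Lambda$. On such an edge, $\int(1-(g^*)^2)\ge\Lambda^{-1}\int_{-1}^1(1-v^2)\,dv$. Therefore $\int_{-1}^1\phi_0\ge\iota/\Lambda$. The density of $\sigma(Z)$ on $(-1,1)$ is at least $1/(3R)$. Together with $\phi_0(t)\le2\Lambda(1-|t|)$ and (8), this gives

$$\mathbb E\big[\phi_0(\sigma(Z))(1-Z^2)\big]\ \ge\ \frac{\iota}{3\Lambda R}-\frac{2\Lambda}{R^3}.$$

The remainder $\Delta=\phi-\phi(1)-\phi_0$ satisfies

$$|\Delta(t)|\le4\Lambda\min\{k/R,\ 1-|t|\}\le4\Lambda\sqrt{k/R}\,\sqrt{1-|t|}.$$

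Constants are orthogonal to $1-Z^2$. Using (8) once more, for $C$ large enough,

$$\sqrt2\,\mathbb E[y^2h_2(z_j)]=\mathbb E\big[(\phi_0+\Delta)(\sigma(Z))\,(1-Z^2)\big]\ \ge\ \frac1R\Big(\frac{\iota}{3\Lambda}-10\Lambda\sqrt{k/R}\Big)\ \ge\ \frac{\epsilon}{48k\Lambda R}.$$

Corollary 2 applies with $\gamma=\epsilon/(70k\Lambda R)$ and $K=2\Lambda R$, and we have $\Lambda\le R$. All initial overlaps are positive with probability $2^{-m}$, which gives both claims. ∎
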